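\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.2in,right=1.2in,top=1.5in,bottom=1.5in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Global convergence for wide linear convolutional networks]
{Global convergence of gradient flow for learning wide linear convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient flow for linear convolutional networks with one channel is known to
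converge to a critical point if the inputs have full rank, but this point need
not be a global minimizer. We study linear networks with many channels, of
arbitrary depth, filter widths and strides, started from Gaussian weights of
Xavier type. For arbitrary training data and convex, analytic, coercive losses we
prove convergence to a global minimizer with high probability in two situations.
If the number of channels grows by a large enough factor from layer to layer, up
to the last hidden one, then a single random initialization, multiplied by any
positive number, works for all data sets at once. If the hidden layers have
comparable numbers of channels, it suffices that these exceed a threshold
depending on the data, the loss and the scale of the initialization. Neither
result requires the weights to stay near their initial values. For the square
loss and fixed depth and filter widths the threshold is polynomial, the
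convergence is exponential, and both results extend to gradient descent with a
small step size.
\end{abstract}

\maketitle

\section{Introduction}

Convolutional networks are trained by running a gradient method on a non-convex
function, and in practice this usually produces a small training error. Linear
networks are a standard test case for explaining this, since they keep the
non-convexity caused by depth and weight sharing. For fully connected linear
networks, the square loss and inputs of full rank, gradient flow converges to a
critical point, and for almost all initializations the limit is optimal among the
matrices of its own rank \cite{BRTW}.

Less is known for linear convolutional networks (LCNs). Diederen, Rauhut and
Terstiege \cite{DRT} proved convergence to a critical point for networks with one
channel and inputs of full rank, and asked whether the limit is a minimizer and
whether it is global. For strides larger than one, generic data and generic
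initializations, the limit is a smooth point of the function space \cite{AKR}.
However, networks with one channel can have non-global local minima \cite{Geo}.
It is therefore natural to look for a positive answer among networks with many
channels, which are also the ones used in practice.

The goal of this article is to give such an answer for random initializations of
any scale. The scale matters. If the initial weights are large, they hardly move
and global convergence follows by linearization; see \cite{DuHu} for wide linear
networks and \cite{NM} for nonlinear networks of pyramidal shape. If they are
small, they must change by much more than their own size and the linearization is
of no use. The closest results in this regime concern fully connected networks.
Zhang and Peyr\'e \cite{ZP} prove global exponential convergence for two layers.
Chizat, Colombo, Fern\'andez-Real and Figalli \cite{CCFF} prove it for the
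infinite-width limit of a three-layer network with one output, and outline the
extension to more layers. Luo et al.\ \cite{Luo} treat four-layer matrix
factorization with a balancing penalty and a target with equal singular values.
For arbitrary depth, there are results for specially unbalanced initializations
\cite{MVM,WWM}.

\subsection{Linear convolutional networks with several channels}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. A signal with $h$ channels and length $d$ is
a matrix in $\R^{h\times d}$. The $i$th layer has a filter consisting of $k_i$
matrices $W^{(i)}_a\in\R^{h_i\times h_{i-1}}$ and acts by
\begin{equation}\label{eq:layer}
 \alpha_i:\R^{h_{i-1}\times d_{i-1}}\to\R^{h_i\times d_i},\qquad
 \alpha_i(x)=\sum_{a\in[k_i]}W^{(i)}_a\,x\,S^{(i)}_a .
\end{equation}
For a convolution with stride $s_i$, the $j$th column of $S^{(i)}_a$ is the unit
vector with index $(j-1)s_i+a$. With $h_0=\dots=h_N=1$ this is the model of
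\cite{DRT}. We allow arbitrary fixed matrices $S^{(i)}_a$, so that convolutions of
images, dilation, zero or circular padding and average pooling are included. The
numbers $h_1,\dots,h_{N-1}$ are called the \emph{hidden widths}. We write
$w^{(i)}$ for the weights of the $i$th layer and
$w=(w^{(1)},\dots,w^{(N)})\in\R^p$.

Put $q_i=h_0k_1\cdots k_i$ and define the \emph{feature matrices} by
\begin{equation}\label{eq:features}
 F_0=I_{h_0},\qquad
 F_i=\bigl[\,W^{(i)}_1F_{i-1}\mid\dots\mid W^{(i)}_{k_i}F_{i-1}\,\bigr]
 \in\R^{h_i\times q_i}.
\end{equation}
The last one, $\Theta(w):=F_N$, lists all products
$W^{(N)}_{a_N}\cdots W^{(1)}_{a_1}$. Its size does not depend on the hidden
widths, and the network $f_w=\alpha_N\circ\dots\circ\alpha_1$ depends linearly
on it.

\subsection{Learning via gradient flow}

Let $(x_1,y_1),\dots,(x_m,y_m)$ be training data. We collect the labels in a
vector $Y\in\R^n$, $n=mh_Nd_N$. The inputs determine a linear map
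$\cX:\R^{h_N\times q_N}\to\R^n$ with $(f_w(x_1),\dots,f_w(x_m))=\cX\Theta(w)$. We
exclude only the trivial case $\cX=0$. The empirical risk is
\begin{equation}\label{eq:risk}
 \cL(w)=\Psi(\Theta(w)),\qquad
 \Psi(Z)=\sum_{j=1}^n\psi\bigl((\cX Z-Y)_j\bigr).
\end{equation}
We call the loss $\psi:\R\to\R$ \emph{admissible} if it is convex and analytic and
$\psi(z)\to\infty$ as $|z|\to\infty$. The main example is the square loss
$\psi(z)=z^2$. We study the gradient flow
\begin{equation}\label{eq:flow}
 \dot w(t)=-\nabla\cL(w(t)),\qquad w(0)=\sigma u,
\end{equation}
where $\sigma>0$ and $u$ is a random vector with independent entries, those of
layer $i$ having the distribution
\begin{equation}\label{eq:init}
 \mathcal N(0,1/b_i),\qquad b_i=\max\{h_{i-1},h_i\}.
\end{equation}
We denote the law of $u$ by $\gamma$. Up to bounded factors this is the Xavier
initialization \cite{GB}. For equal hidden widths, \eqref{eq:flow} is the maximal
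update parametrization \cite{YH,CCFF}, written in variables in which all layers
have the same learning rate.

For the square loss we use two parameters. If $a_+$ and $a_-$ are the largest and
the smallest nonzero singular value of $\cX$, we put
\[
 \omega=a_-^2\sigma^{2N-2},\qquad
 Q=\frac{a_+}{a_-}+\frac{\|Y\|}{a_-\sigma^N}\ge1 .
\]

\subsection{Main results}

In the first result the widths depend neither on the data nor on the scale of the
initialization.

\begin{theorem}\label{thm:expanding}
Let $K=(26N^2k_1\cdots k_N)^2$ and assume that
\begin{equation}\label{eq:expanding}
 h_i\ge Kk_ih_{i-1}\quad\text{for } i\in[N-1],\qquad h_{N-1}\ge Kk_Nh_N .
\end{equation}
With probability at least $1-2Ne^{-h_1/(2K)}$ the vector $u$ has the following
property. For every $\sigma>0$, all training data and every admissible loss, the
flow \eqref{eq:flow} converges to a global minimizer of $\cL$. For the square loss,
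\[
 \cL(w(t))-\min\cL\le e^{-2\omega t}\bigl(\cL(w(0))-\min\cL\bigr).
\]
\end{theorem}

The second result covers hidden layers of equal or comparable width. Throughout
the article, $C$ and $c$ denote positive constants that depend only on $N$,
$k_1,\dots,k_N$, $h_0$, $h_N$ and, where it occurs, the ratio $\rho$. Their values
may change from line to line.

\begin{theorem}\label{thm:comparable}
Fix $\rho\ge1$, $\sigma>0$, the matrices $S^{(i)}_a$, the training data and an
admissible loss. There is a number $H$ such that, whenever $h\ge H$ and
\begin{equation}\label{eq:comparable}
 h\le h_i\le\rho h\quad\text{for } i\in[N-1],
\end{equation}
the flow \eqref{eq:flow} converges to a global minimizer of $\cL$ with probability
at least $1-Ce^{-h/2}$. For the square loss one can take $H=CQ^{2N+1}$, and on the
same event
\[
 \cL(w(t))-\min\cL\le e^{-c\omega t}\bigl(\cL(w(0))-\min\cL\bigr).
\]
\end{theorem}

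Both statements have discrete versions, with a step size that does not depend on
the hidden widths.

\begin{theorem}\label{thm:gd}
Consider the square loss and let $0<\eta\le c\,\omega^{-1}Q^{-4N-1}$. Assume either
\eqref{eq:expanding}, or \eqref{eq:comparable} with $h\ge CQ^{2N+1}$. With the
probability given in Theorem~\ref{thm:expanding} or~\ref{thm:comparable},
respectively, the iterates $w_0=\sigma u$, $w_{j+1}=w_j-\eta\nabla\cL(w_j)$ converge
to a global minimizer, and
$\cL(w_j)-\min\cL\le(1-c\eta\omega)^j(\cL(w_0)-\min\cL)$.
\end{theorem}

These are not linearization results. With high probability all filter matrices
initially have operator norm at most $3\sigma$. Unless the zero function is
optimal, every global minimizer contains a filter matrix whose norm is bounded
below independently of $\sigma$ and of the hidden widths. On the other hand, the
widths we require are very large and grow at least exponentially with the depth.

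Both proofs show that the smallest singular value of $F_{N-1}$ stays above
$c\sigma^{N-1}$ for all times. For Theorem~\ref{thm:expanding} this follows from
conserved quantities alone, by an extension of the imbalance arguments of
\cite{MVM,WWM,ZP}. For Theorem~\ref{thm:comparable} we count volume. Each entry of
$\Theta$ is a harmonic function of the weights, so on sets where the operator
norms are bounded the flow contracts volume at a rate independent of $h$. The
weights that have nearly degenerate features and are compatible with the conserved
quantities occupy a volume that is exponentially small in $h$, even if the filters
have become very large. Hence few trajectories can reach them.

\subsection{Structure of the paper}

Section~\ref{sec:features} contains the estimates for the feature matrices,
including the volume estimate. In Section~\ref{sec:flow} we prove convergence for a
general function $\Psi$ and deduce Theorems~\ref{thm:expanding}
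and~\ref{thm:comparable}. Theorem~\ref{thm:gd} is proved in the appendix.

\section{Convolutions and feature matrices}\label{sec:features}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the
operator norm and $\|\cdot\|_*$ for the nuclear norm, and we set
$\smin(A)=\min_{\|x\|=1}\|Ax\|$. Furthermore,
\[
 s(w)=\smin(F_{N-1}(w)),\qquad
 \cK_R=\bigl\{w:\|W^{(i)}_a\|_\op\le R\text{ for all } i,a\bigr\}.
\]
The set $\cK_R$ is compact and convex. With
$M_i=[W^{(i)}_1\mid\dots\mid W^{(i)}_{k_i}]$, the recursion \eqref{eq:features} reads
$F_i=M_i(I_{k_i}\otimes F_{i-1})$. The \emph{imbalance matrices} are
\begin{equation}\label{eq:D}
 D_i(w)=\sum_{a\in[k_{i+1}]}\bigl(W^{(i+1)}_a\bigr)^\top W^{(i+1)}_a-M_iM_i^\top
 \in\R^{h_i\times h_i},\qquad i\in[N-1].
\end{equation}
They are constant along the flow, see Lemma~\ref{lem:conserved}.

For one channel, the filters are bounded in terms of the final filter and the
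$D_i$, because a product of nonzero polynomials is nonzero. This is the key step in
\cite{DRT}, and it fails for two channels: the filters with matrix polynomials
$\tau(1,z)^\top$ and $\tau(z,-1)$ have product zero and $D_1=0$ for every $\tau$. We
will instead obtain boundedness from a lower bound for $s(w)$.

\subsection{Auxiliary statements about feature matrices}

\begin{lemma}\label{lem:basic}
Let $\Psi$ be any $C^2$ function and $\cL=\Psi\circ\Theta$. There is a constant
$C_0\ge1$, depending only on $N$ and the $k_i$, such that the following holds for
$R\ge1$ and $w,w'\in\cK_R$.
\begin{enumerate}[(a)]
\item $|s(w)-s(w')|\le C_0R^{N-2}\|w-w'\|$.
\item $\|\nabla\cL(w)\|\ge s(w)\,\|\nabla\Psi(\Theta(w))\|$.
\item Every entry $\vartheta$ of $\Theta$ satisfies, at $w$,
\[
 |\vartheta|\le R^N,\quad \|\nabla\vartheta\|^2\le NR^{2N-2},\quad
 \|\nabla^2\vartheta\|_\op\le N^2R^{N-2},\quad
 \rank\nabla^2\vartheta\le N^2\max_{i\in[N-1]}h_i .
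\]
\item The Laplacian satisfies
$\Delta\cL(w)\le CR^{2N-2}\|\nabla^2\Psi(\Theta(w))\|_\op$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $F_{N-1}$ consists of $k_1\cdots k_{N-1}$ products of $N-1$ factors.
Changing one factor at a time gives (a), since $\smin$ is $1$-Lipschitz in the
operator norm. The gradient of $\cL$ with respect to $M_N$ is
$\nabla\Psi(\Theta)(I_{k_N}\otimes F_{N-1})^\top$, and (b) follows by estimating it
row by row.

An entry of $\Theta$ has the form $e^\top W^{(N)}_{a_N}\cdots W^{(1)}_{a_1}e'$ with
unit vectors $e,e'$. Its gradient with respect to each of the $N$ factors is a
matrix of rank at most one and norm at most $R^{N-1}$. Its Hessian has at most
$N(N-1)$ nonzero blocks. Each is a bilinear form $(P,P')\mapsto x^\top PGP'y$, where
$G$ is the product of the intermediate factors (possibly an identity matrix) and
$\|x\|\|G\|_\op\|y\|\le R^{N-2}$. This form has rank at most $\rank G$, which
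proves (c).

Finally, $\Theta$ is affine in each single weight, so
$\Delta\cL=\sum_{j=1}^p\nabla^2\Psi[\partial_j\Theta,\partial_j\Theta]$. As
$\sum_j\|\partial_j\Theta\|^2=\sum_\vartheta\|\nabla\vartheta\|^2$ and $\Theta$ has
$h_Nq_N$ entries, (d) follows from (c).
\end{proof}

We will use the following bounds \cite[Theorem II.13]{DS}. If $G$ is an $l\times q$
matrix with independent standard normal entries and $t\ge0$, then each of the
inequalities
\begin{equation}\label{eq:gauss}
 \|G\|_\op\le\sqrt l+\sqrt q+t,\qquad \smin(G)\ge\sqrt l-\sqrt q-t
\end{equation}
fails with probability at most $e^{-t^2/2}$. Taking $t=\sqrt{b_i}$, we obtain under
\eqref{eq:comparable} that
\begin{equation}\label{eq:K3}
 \gamma(\cK_3)\ge1-Ce^{-h/2}.
\end{equation}

\subsection{Increasing widths}

In this subsection we assume $h_i\ge n_i:=k_ih_{i-1}$ for $i\in[N-1]$. Let
$\nu_i(w)$ be the $n_i$th largest eigenvalue of $-D_i(w)$ and put
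\begin{equation}\label{eq:zeta}
 \zeta_{N-1}=\nu_{N-1},\qquad
 \zeta_i=\nu_i+k_{i+1}\zeta_{i+1}\quad\text{for } i\le N-2 .
\end{equation}
These numbers depend only on the imbalance matrices, and
$\zeta_i(\sigma w)=\sigma^2\zeta_i(w)$.

\begin{proposition}\label{prop:zeta}
We have $\smin(M_i)^2\ge\zeta_i(w)$ for all $w$ and $i\in[N-1]$. If all $\zeta_i(w)$
are positive, then $s(w)^2\ge\zeta_1(w)\cdots\zeta_{N-1}(w)$.
\end{proposition}

\begin{proof}
The $n_i$th largest eigenvalue of $M_iM_i^\top$ is $\smin(M_i)^2$. By \eqref{eq:D}
and Weyl's inequality,
\[
 \smin(M_i)^2\ge\nu_i+\min_{\|x\|=1}\sum_a\|W^{(i+1)}_ax\|^2 .
\]
For $i=N-1$ we drop the last term. For $i\le N-2$ it is at least
$k_{i+1}\smin(M_{i+1})^2$, because $W^{(i+1)}_ax=M_{i+1}(e_a\otimes x)$. Downward
induction gives the first claim. The second follows from
$\smin(F_i)\ge\smin(M_i)\smin(F_{i-1})$.
\end{proof}

For Gaussian weights, $\nu_i$ is close to $1-k_{i+1}\le0$ when $i\le N-2$. The second
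term in \eqref{eq:zeta} compensates for this.

\begin{lemma}\label{lem:zeta}
Assume \eqref{eq:expanding}. With probability at least $1-2Ne^{-h_1/(2K)}$ we have
$u\in\cK_3$ and $\zeta_i(u)\ge1-\frac1{2N}$ for all $i\in[N-1]$.
\end{lemma}

\begin{proof}
Let $\varepsilon=K^{-1/2}$ and evaluate all matrices at $u$. Put $G_i=M_i$ for
$i\le N-2$ and
\[
 G_{N-1}=\bigl[\,M_{N-1}\mid(W^{(N)}_1)^\top\mid\dots\mid(W^{(N)}_{k_N})^\top\,\bigr].
\]
The matrix $G_i$ has $h_i$ rows, at most $2\varepsilon^2h_i$ columns and independent
$\mathcal N(0,1/h_i)$ entries. By \eqref{eq:gauss} with $t=\varepsilon\sqrt{h_i}$,
with the stated probability the singular values of all $G_i$ lie in
$[1-3\varepsilon,1+3\varepsilon]$. Then $u\in\cK_3$, and the squared singular values
lie in $[1-6\varepsilon,1+7\varepsilon]$.

The vectors $x$ in the range of $G_{N-1}$ with $W^{(N)}_ax=0$ for all $a$ form a space
of dimension at least $n_{N-1}$. On this space
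$-x^\top D_{N-1}x=\|G_{N-1}^\top x\|^2\ge(1-6\varepsilon)\|x\|^2$. Hence
$\zeta_{N-1}\ge1-6\varepsilon$. For $i\le N-2$, Weyl's inequality gives
$\nu_i\ge1-6\varepsilon-k_{i+1}(1+7\varepsilon)$, so that
\[
 1-\zeta_i\le k_{i+1}\bigl(13\varepsilon+1-\zeta_{i+1}\bigr).
\]
By downward induction,
$1-\zeta_i\le13\varepsilon(N-i)k_{i+1}\cdots k_{N-1}\le\frac1{2N}$.
\end{proof}

\subsection{A volume estimate for comparable widths}

If $h_i<k_ih_{i-1}$, then $M_i$ has a kernel and the previous argument is not
available. The next proposition replaces it. It says that a map which nearly
preserves the imbalance, and does not contract volume too much, cannot make the
features of typical Gaussian weights degenerate. It is essential that the constant
$\kappa$ does not depend on the radius $R$.

\begin{proposition}\label{prop:volume}
There are constants $C$ and $\kappa\in(0,1)$, depending only on $N$, the $k_i$, $h_0$,
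$h_N$ and $\rho$, with the following property. Assume \eqref{eq:comparable} with
$h\ge C$, and let $1\le R\le e^h$. Let $\Omega\subset\cK_3$ be compact and let
$\phi:\R^p\to\R^p$ be a $C^1$ map which is injective on $\Omega$ and satisfies
\begin{equation}\label{eq:phi}
 \phi(u)\in\cK_R,\qquad |\det\phi'(u)|\ge e^{-h},\qquad
 \|D_i(\phi(u))-D_i(u)\|_*\le1
\end{equation}
for all $u\in\Omega$ and $i\in[N-1]$. Then
\[
 \gamma\bigl(\{u\in\Omega: s(\phi(u))\le3\kappa\}\bigr)\le e^{-2h}.
\]
\end{proposition}

\begin{proof}
We may assume $h\ge2q_N+2$ and $h\ge h_N$, so that $h\le b_i\le\rho h$ for all $i$.

\smallskip
\textbf{Step 1: Coordinates.} We split each filter into the part that acts on the
features and a remainder. Let $U_0=I_{h_0}$ and let $V_0$ have no columns. Given an
orthogonal matrix $[U_{i-1}\mid V_{i-1}]$ in which $U_{i-1}$ has $q_{i-1}$ columns,
put
\[
 A^{(i)}_a=W^{(i)}_aU_{i-1},\qquad B^{(i)}_a=W^{(i)}_aV_{i-1},\qquad
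 A_i=[A^{(i)}_1\mid\dots\mid A^{(i)}_{k_i}]\in\R^{h_i\times q_i}.
\]
For $i\le N-1$, apply the Gram--Schmidt procedure to the columns of
$[A_i\mid I_{h_i}]$, skipping dependent ones. This gives an orthogonal matrix
$[U_i\mid V_i]$, where $U_i$ has $q_i$ columns. It is a Borel function of $A_i$, and
$V_i^\top A_i=0$. We denote by
\[
 \hat A_i\in\R^{k_ih_i\times q_{i-1}},\qquad
 \hat B_i\in\R^{k_ih_i\times(h_{i-1}-q_{i-1})}
\]
the matrices obtained by stacking the $A^{(i)}_a$ and the $B^{(i)}_a$ vertically. Note
that $\hat B_1$ is empty.

If the first $i-1$ layers are fixed, then $w^{(i)}\mapsto(A_i,\hat B_i)$ is a
bijective linear isometry. By Fubini's theorem, integrating over the last layer
first, the map $w\mapsto(A_i,\hat B_i)_{i\in[N]}$ preserves Lebesgue measure. By
induction, the range of $F_i$ lies in that of $U_i$ and
$F_i=A_i(I_{k_i}\otimes U_{i-1}^\top F_{i-1})$ for $i\le N-1$. Consequently
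\begin{equation}\label{eq:product}
 s(w)\ge\smin(A_1)\cdots\smin(A_{N-1}).
\end{equation}

\textbf{Step 2: Consequences of the imbalance condition.} Let $u\in\Omega$ and
evaluate all matrices at $w=\phi(u)$. Since $u\in\cK_3$, we have
$\|D_i\|_\op\le C_1:=9\max_jk_j+1$. Put
$P_i=\sum_aB^{(i)}_a(B^{(i)}_a)^\top\succeq0$. Then $P_1=0$ and
$M_iM_i^\top=A_iA_i^\top+P_i$. Writing \eqref{eq:D} in the basis $[U_i\mid V_i]$
gives, for $i\in[N-1]$,
\begin{align}
 \hat B_{i+1}^\top\hat B_{i+1}&=V_i^\top(D_i+P_i)V_i,\label{eq:VV}\\
 \hat A_{i+1}^\top\hat B_{i+1}&=U_i^\top(D_i+P_i)V_i,\label{eq:UV}\\
 \hat A_{i+1}^\top\hat A_{i+1}&=U_i^\top(D_i+P_i)U_i+U_i^\top A_iA_i^\top U_i .
 \label{eq:UU}
\end{align}
By \eqref{eq:VV},
$\|P_{i+1}\|_\op\le k_{i+1}\|\hat B_{i+1}\|_\op^2\le k_{i+1}(C_1+\|P_i\|_\op)$, so
$\|P_i\|_\op\le C$ for all $i$. The matrix in \eqref{eq:UV} has only $q_i$ rows, and
therefore
\begin{equation}\label{eq:cross}
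 \|\hat A_{i+1}^\top\hat B_{i+1}\|^2\le C .
\end{equation}
Taking the trace in \eqref{eq:VV} gives
$\|\hat B_{i+1}\|^2\le\tr D_i+q_iC_1+\|\hat B_i\|^2$. Moreover,
$\tr D_i\le\|u^{(i+1)}\|^2-\|u^{(i)}\|^2+1$ by \eqref{eq:phi}. Summing over the layers
we obtain
\begin{equation}\label{eq:bulk}
 \|\hat B_i\|^2\le\|u^{(i)}\|^2+C\qquad\text{for } i\in[N].
\end{equation}
Finally, \eqref{eq:UU} implies
$(1+C_1)(I+\hat A_{i+1}^\top\hat A_{i+1})\succeq I+U_i^\top A_iA_i^\top U_i$. These
matrices have size $q_i$, and $U_iU_i^\top A_i=A_i$. Hence
\begin{equation}\label{eq:det}
 \det(I+\hat A_{i+1}^\top\hat A_{i+1})\ge c\,\det(I+A_i^\top A_i).
\end{equation}

\textbf{Step 3: Integration over the remainders.} Let $0<\varepsilon<1$ and
$\Omega_\varepsilon=\{u\in\Omega:s(\phi(u))\le\varepsilon^{N-1}\}$. Let $\mathcal B$ be
the set of tuples $(A_1,\dots,A_N)$ all of whose columns have norm at most $R$ and for
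which $\smin(A_i)\le\varepsilon$ for some $i\le N-1$. By \eqref{eq:product}, the tuple
belonging to $\phi(u)$ lies in $\mathcal B$ when $u\in\Omega_\varepsilon$.

The density of $\gamma$ is $g(u)=g_0\prod_i\exp(-b_i\|u^{(i)}\|^2/2)$, where
$g_0=\prod_i(b_i/2\pi)^{k_ih_ih_{i-1}/2}$. Define
\[
 \tilde g(w)=g_0\,\mathbf 1_{\mathcal B}(A_1,\dots,A_N)\prod_{i=2}^N
 \exp\Bigl(-\frac{b_i}2\bigl(\|\hat B_i\|^2+\|\hat A_i^\top\hat B_i\|^2\bigr)\Bigr).
\]
By \eqref{eq:cross} and \eqref{eq:bulk}, $g(u)\le e^{Ch}\tilde g(\phi(u))$ on
$\Omega_\varepsilon$. Since $\phi$ is injective there and $|\det\phi'|\ge e^{-h}$, the
change of variables formula gives
$\gamma(\Omega_\varepsilon)\le e^{Ch}\int\tilde g(w)\,dw$.

We compute this integral in the coordinates of Step 1. For fixed $A_{i+1}$, each of
the $h_i-q_i$ columns of $\hat B_{i+1}$ contributes a Gaussian integral. Together with
its share of $g_0$, this integral equals
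\[
 \det(I+\hat A_{i+1}\hat A_{i+1}^\top)^{-1/2}
 =\det(I+\hat A_{i+1}^\top\hat A_{i+1})^{-1/2}.
\]
Using \eqref{eq:det}, we arrive at
\begin{equation}\label{eq:reduced}
 \gamma(\Omega_\varepsilon)\le e^{Ch}\int_{\mathcal B}\,
 \prod_{i=1}^{N-1}\det(I+A_i^\top A_i)^{-(h_i-q_i)/2}
 \prod_{i=1}^N\Bigl(\frac{b_i}{2\pi}\Bigr)^{h_iq_i/2}dA_i .
\end{equation}

\textbf{Step 4: Integration over the $A_i$.} The determinants in \eqref{eq:reduced}
cancel the volume gained by making the $A_i$ large. To see this, we use the formula
\cite[Theorems 2.1.14 and 2.1.15]{Muir}
\[
 \int_{\R^{l\times q}}f(A^\top A)\,dA
 =\frac{\pi^{lq/2}}{\Gamma_q(l/2)}\int_{S\succ0}f(S)(\det S)^{(l-q-1)/2}\,dS,
\]
valid for $l\ge q$ and Borel $f\ge0$. Here $dS=\prod_{j\le j'}dS_{jj'}$ and
$\Gamma_q(l/2)=\pi^{q(q-1)/4}\prod_{j=1}^q\Gamma\bigl(\frac{l-j+1}2\bigr)$.

Take $l=h_i$ and $q=q_i$ with $i\le N-1$. If $\lambda_1,\dots,\lambda_q$ are the
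eigenvalues of $S=A_i^\top A_i$, the resulting integrand satisfies
\[
 \frac{(\det S)^{(l-q-1)/2}}{\det(I+S)^{(l-q)/2}}
 \le\prod_{j=1}^q\Bigl(\frac{\lambda_j}{1+\lambda_j}\Bigr)^{(l-q-1)/2}.
\]
This is always at most $1$, and it is at most
$\varepsilon^{l-q-1}\le\varepsilon^{h/2}$ if $\smin(A_i)\le\varepsilon$. The entries of
$S$ are bounded by $R^2$, so the domain has volume at most $(2R^2)^{q^2}\le e^{Ch}$.
The constant in front of the integral is $(b_i/2)^{lq/2}/\Gamma_q(l/2)$, which is at
most $e^{Ch}$ by Stirling's formula and $b_i\le\rho l$.

The last matrix $A_N$ has $h_Nq_N\le C$ entries bounded by $R$, so it contributes at
most $(2R\sqrt{b_N})^C\le e^{Ch}$. Summing over the index $i$ for which
$\smin(A_i)\le\varepsilon$, we obtain
$\gamma(\Omega_\varepsilon)\le e^{Ch}\varepsilon^{h/2}$. It remains to choose
$\varepsilon=e^{-2C-4}$ and $\kappa=\varepsilon^{N-1}/3$.
\end{proof}

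\section{Gradient flows for training wide linear convolutional networks}
\label{sec:flow}

We first consider $\cL=\Psi\circ\Theta$ for an arbitrary $C^2$ function $\Psi$ that
attains its minimum $\Psi_*$. Along a solution of $\dot w=-\nabla\cL(w)$, the excess
risk $r(t)=\cL(w(t))-\Psi_*$ satisfies $\dot r=-\|\dot w\|^2$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:holder}
 \|w(t)-w(t')\|^2\le|t-t'|\,r(0).
\end{equation}
In particular, solutions exist for all $t\ge0$. A point with $\cL(w)=\Psi_*$ is a
global minimizer of $\cL$.

\subsection{The \L ojasiewicz inequality in function space}

\begin{definition}\label{def:regular}
Let $E,\mu,\beta>0$ and $\theta\in[\frac12,1)$. We say that $\Psi$ is
$(E,\theta,\mu,\beta)$-regular if
\[
 \|\nabla\Psi(Z)\|\ge\mu\,(\Psi(Z)-\Psi_*)^\theta\quad\text{and}\quad
 \|\nabla^2\Psi(Z)\|_\op\le\beta
\]
for all $Z$ with $\Psi(Z)-\Psi_*\le E$.
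\end{definition}

A lower bound for $s$ transfers the first inequality from $\Psi$ to $\cL$. The
classical length estimate of \L ojasiewicz \cite{Loj} then applies.

\begin{lemma}\label{lem:length}
Let $\Psi$ be $(E,\theta,\mu,\beta)$-regular, let $r(0)\le E$, and suppose that
$s(w(t))\ge\kappa>0$ on $[t_0,t_1]$. Then $\dot r\le-\kappa^2\mu^2r^{2\theta}$ on this
interval and
\[
 \int_{t_0}^{t_1}\|\dot w\|\,dt\le\Lambda(r(t_0)),\qquad\text{where}\quad
 \Lambda(r)=\frac{r^{1-\theta}}{(1-\theta)\kappa\mu}.
\]
If $s(w(t))\ge\kappa$ for all $t\ge0$, then $w(t)$ converges to a point at which
$\cL=\Psi_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $\|\dot w\|\ge\kappa\mu r^\theta$. This gives the
differential inequality and, as long as $r>0$,
\[
 -\frac{d}{dt}\Lambda(r)=\frac{\|\dot w\|^2}{\kappa\mu r^\theta}\ge\|\dot w\| .
\]
If $r$ vanishes, the flow is stationary. This proves the length estimate. If the
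hypothesis holds for all times, the trajectory has finite length and $r(t)\to0$.
\end{proof}

\subsection{Convergence to a global minimizer}

The following conservation law is well known, see \cite{ACH,DHL} and, for one
channel, \cite[Proposition 5.13]{Geo}. We recall the short argument.

\begin{lemma}\label{lem:conserved}
The matrices $D_i$ are constant along the gradient flow. Moreover, for all $w$ and
$\eta$,
\[
 \|D_i(w-\eta\nabla\cL(w))-D_i(w)\|_*\le\eta^2\|\nabla\cL(w)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $S$ be symmetric. Replacing all $W^{(i)}_a$ by $e^{\tau S}W^{(i)}_a$ and all
$W^{(i+1)}_a$ by $W^{(i+1)}_ae^{-\tau S}$ does not change $\Theta$. The velocity of this
curve at $\tau=0$ is $-\frac12\nabla\tr(SD_i)$, which is therefore orthogonal to
$\nabla\cL$. Thus the derivative of $D_i$ in the direction $v=\nabla\cL(w)$ vanishes.
Since $D_i$ is a homogeneous quadratic map, $D_i(w-\eta v)=D_i(w)+\eta^2D_i(v)$, and
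$\|D_i(v)\|_*\le\|v\|^2$ by \eqref{eq:D}.
\end{proof}

For increasing widths we now have a deterministic criterion.

\begin{theorem}\label{thm:deterministic}
Assume that $h_i\ge k_ih_{i-1}$ and $\zeta_i(w(0))>0$ for all $i\in[N-1]$. Then
\[
 s(w(t))^2\ge\zeta_1(w(0))\cdots\zeta_{N-1}(w(0))\qquad\text{for all } t\ge0 .
\]
If $\Psi$ is $(E,\theta,\mu,\beta)$-regular with $E\ge r(0)$, then $w(t)$ converges to
a global minimizer of $\cL$.
\end{theorem}

\begin{proof}
The $\zeta_i$ are constant by Lemma~\ref{lem:conserved}. Apply
Proposition~\ref{prop:zeta} and Lemma~\ref{lem:length}.
\end{proof}

For example, if $M_i^\top M_i=\sigma^2I$ for $i\le N-1$ and the last layer is zero,
then $\zeta_i=\sigma^2$ for all $i$. For this convolutional analogue of the
initialization in \cite{WWM}, the factor $K$ in \eqref{eq:expanding} is not needed.

For comparable widths we combine Proposition~\ref{prop:volume} with Liouville's
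formula. Volume arguments for the convergence of most trajectories are known in
control theory \cite{Ran}, and volumes of symmetry orbits of fully connected linear
networks are computed in \cite{MY}. We do not use these results.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:comparable} and let $\kappa$ be as in Proposition~\ref{prop:volume}.
Let $\Psi$ be $(E,\theta,\mu,\beta)$-regular, and suppose that $\Psi(Z)-\Psi_*\le E$
whenever all entries of $Z$ have modulus at most $3^N$. With $\Lambda$ as in
Lemma~\ref{lem:length}, put
\[
 R=3+\Lambda(E),\qquad \delta=\frac{\kappa}{C_0R^{N-2}} .
\]
Choose $T>0$ such that the solution of $\dot z=-\kappa^2\mu^2z^{2\theta}$, $z(0)=E$,
satisfies $\Lambda(z(T))\le\delta$, and let $J=\lceil TE/\delta^2\rceil$. If
\begin{equation}\label{eq:width}
 h\ge C\bigl(1+\beta R^{2N-2}T\bigr)+\log(R+J),
\end{equation}
then with probability at least $1-Ce^{-h/2}$ the flow started at $w(0)=u$ satisfies
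$s(w(t))\ge\kappa$ for all $t\ge0$ and converges to a global minimizer of $\cL$.
\end{theorem}

The right-hand side of \eqref{eq:width} does not depend on $h$.

\begin{proof}
Let $\phi_t$ be the flow map, which is injective and $C^1$. Define the compact sets
\[
 \Omega_t=\{u\in\cK_3:\phi_{t'}(u)\in\cK_R\text{ for all } t'\in[0,t]\}.
\]
For $u\in\cK_3$ we have $r(t)\le r(0)\le E$ by Lemma~\ref{lem:basic}(c). For
$u\in\Omega_t$ and $t\le T$, Liouville's formula, Lemma~\ref{lem:basic}(d) and
\eqref{eq:width} therefore give
\[
 \det\phi_t'(u)=\exp\Bigl(-\int_0^t\Delta\cL(\phi_{t'}(u))\,dt'\Bigr)
 \ge\exp\bigl(-C\beta R^{2N-2}T\bigr)\ge e^{-h}.
\]
Also $R\le e^h$, and $\phi_t$ preserves the $D_i$. Hence Proposition~\ref{prop:volume}
applies to $\phi_t$ and $\Omega_t$. We use it at the $J+1\le e^h$ times $t_j=jT/J$,
$0\le j\le J$. Together with \eqref{eq:K3}, this shows that with probability at least
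$1-Ce^{-h/2}$ we have $u\in\cK_3$ and
\begin{equation}\label{eq:grid}
 s(w(t_j))>3\kappa\qquad\text{for every $j$ such that } u\in\Omega_{t_j}.
\end{equation}

Fix such a $u$. As $\Omega_0=\cK_3$, we have $s(u)>3\kappa$. Suppose that there is a
first time $\tau$ with $s(w(\tau))=\kappa$. By Lemma~\ref{lem:length}, $w(t)\in\cK_R$
for $t\le\tau$. Let $t_j$ be the last grid point with $t_j\le\tau$. Then
$u\in\Omega_{t_j}$, so $s(w(t_j))>3\kappa$ by \eqref{eq:grid}.

If $j<J$, then \eqref{eq:holder} gives $\|w(\tau)-w(t_j)\|^2\le TE/J\le\delta^2$. If
$j=J$, then Lemma~\ref{lem:length} gives $r(T)\le z(T)$ and
$\|w(\tau)-w(T)\|\le\Lambda(z(T))\le\delta$. In both cases Lemma~\ref{lem:basic}(a)
yields $s(w(\tau))>2\kappa$, a contradiction. Thus $s(w(t))\ge\kappa$ for all $t\ge0$,
and Lemma~\ref{lem:length} completes the proof.
\end{proof}

\subsection{Loss functions with globally convergent gradient flow}

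We return to the risk \eqref{eq:risk}. Among the losses considered in \cite{DRT}, the
following are admissible, where $\alpha>0$:
\begin{itemize}
\item the even powers $\psi(z)=z^{2j}$, $j\ge1$;
\item the pseudo-Huber loss $\psi(z)=\sqrt{\alpha^2+z^2}$;
\item the $\log$-$\cosh$ loss $\psi(z)=\alpha^{-1}\log\cosh(\alpha z)$;
\item the generalized Huber loss
$\psi(z)=\alpha^{-1}\log(e^{\alpha z}+e^{-\alpha z}+\alpha')$ with $\alpha'\ge0$.
\end{itemize}
For $-2<\alpha'<0$ the last function is not convex and is not covered here.

\begin{lemma}\label{lem:admissible}
Let $\psi$ be admissible and $\Psi$ as in \eqref{eq:risk}. Then $\Psi$ attains its
minimum, and for every $E>0$ it is $(E,\theta,\mu,\beta)$-regular for suitable
$\theta,\mu,\beta$.
\end{lemma}

\begin{proof}
Since $\Psi$ is invariant under translations by $\ker\cX$, we may restrict it to
$(\ker\cX)^\perp$. There it is convex and analytic and has compact sublevel sets. This
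gives the minimum and the bound $\beta$.

By \L ojasiewicz' theorem \cite{Loj}, every point $Z_0$ has a neighborhood on which
$\|\nabla\Psi\|\ge\mu|\Psi-\Psi(Z_0)|^\theta$ for some $\mu>0$ and
$\theta\in[\frac12,1)$. We use this at the minimizers. At all other points
$\nabla\Psi\ne0$ by convexity, so the first inequality of
Definition~\ref{def:regular} holds near them as well. Finitely many of these
neighborhoods cover the sublevel set. Since $\Psi-\Psi_*\le E$ on this set, we can pass
to the largest of the exponents by decreasing $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expanding}]
The event of Lemma~\ref{lem:zeta} involves neither $\sigma$ nor the data nor the loss.
On this event all $\zeta_i(\sigma u)$ are positive, with product at least
$\sigma^{2N-2}(1-\frac1{2N})^{N-1}\ge\frac12\sigma^{2N-2}$. Convergence follows from
Theorem~\ref{thm:deterministic} and Lemma~\ref{lem:admissible}.

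For the square loss, let $Y_0$ be the orthogonal projection of $Y$ onto the range of
$\cX$. Then
\begin{equation}\label{eq:PL}
 \|\nabla\Psi(Z)\|=2\|\cX^\top(\cX Z-Y_0)\|\ge2a_-\|\cX Z-Y_0\|
 =2a_-(\Psi(Z)-\Psi_*)^{1/2}.
\end{equation}
Lemma~\ref{lem:length} with $\kappa^2=\frac12\sigma^{2N-2}$ gives $\dot r\le-2\omega r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparable}]
The curve $w(t)/\sigma$ starts at $u$ and is the gradient flow associated with
$Z\mapsto\sigma^{-2}\Psi(\sigma^NZ)$. This function is again of the form
\eqref{eq:risk} with an admissible loss. The first claim follows from
Lemma~\ref{lem:admissible} and Theorem~\ref{thm:general}.

For the square loss, the rescaled function equals $\omega\Psi_1$, where
\begin{equation}\label{eq:normalized}
 \Psi_1(Z)=\|\cX_1Z-Y_1\|^2,\qquad \cX_1=\frac{\cX}{a_-},\qquad
 Y_1=\frac{Y}{a_-\sigma^N},\qquad \|\cX_1\|_\op+\|Y_1\|=Q .
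\end{equation}
The factor $\omega$ only rescales time. By \eqref{eq:PL}, Theorem~\ref{thm:general}
applies to $\Psi_1$ with $\theta=\frac12$, $\mu=2$, $\beta=2Q^2$ and $E=CQ^2$. Then
$R\le CQ$ and $\delta\ge cQ^{2-N}$. We can take $T=C\log(2Q)$, which gives
$J\le CQ^{2N}$. Hence \eqref{eq:width} holds for $h\ge CQ^{2N+1}$. In the original
time variable, Lemma~\ref{lem:length} gives $\dot r\le-4\kappa^2\omega r$.
\end{proof}

No number of channels gives convergence from \emph{every} initialization. Take two
layers with one channel, stride one and filters $(a_1,a_2)$ and $(a'_1,a'_2)$, the
inputs $e_1,e_2\in\R^3$ and the labels $-1,1$. Then
\[
 \cL=(a_1a'_1+1)^2+(a_1a'_2+a_2a'_1-1)^2 .
\]
By symmetry, the subspace $a=a'$ is invariant under the flow. On it,
$\cL=(a_1^2+1)^2+(2a_1a_2-1)^2$, whose only critical point is the origin, where
$\cL=2$. The trajectory starting at $a=a'=(\frac12,1)$ has $\cL\le\frac{25}{16}$. It
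cannot accumulate at a critical point and is therefore unbounded. Adding hidden
channels with zero weights does not change this trajectory. The example also shows
that the rank hypothesis of \cite[Theorem 3.8]{DRT} is needed in the short statement
\cite[Theorem 1.2]{DRT} as well.

Two questions remain open. We do not know whether, for equal hidden widths and
$N\ge3$, the threshold in Theorem~\ref{thm:comparable} can be chosen independently of
the data and of $\sigma$, as in Theorem~\ref{thm:expanding}. We also do not know
whether the exceptional set of initializations, which we have shown to have
exponentially small probability, is in fact a null set.

\appendix
\section{Proof of Theorem~\ref{thm:gd}}

After dividing the iterates by $\sigma$ and replacing $\eta\omega$ by $\eta$, we may
assume that $\Psi$ is the function $\Psi_1$ of \eqref{eq:normalized}, that $w_0=u$ and
that $\eta\le cQ^{-4N-1}$. Write $r_j=\cL(w_j)-\Psi_*$ and $v_j=\nabla\cL(w_j)$. Let
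$\kappa=2^{-N/2}$ in case \eqref{eq:expanding}, and let $\kappa$ be as in
Proposition~\ref{prop:volume} in case \eqref{eq:comparable}. Choose $E=CQ^2$ such that
$r_0\le E$ for all $u\in\cK_3$, and put $R=4+2\sqrt E/\kappa\le CQ$.

\smallskip
\textbf{Descent.} On $\cK_R$ we have $\|\nabla\Psi(\Theta)\|\le CQ^{N+2}$ and
$\|\nabla^2\Psi\|_\op\le2Q^2$. By the chain rule and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:gdbounds}
 \|\nabla\cL\|\le CQ^{2N+1},\qquad \|\nabla^2\cL\|_\op\le CQ^{2N},\qquad
 \Delta\cL\le CQ^{2N}\qquad\text{on }\cK_R .
\end{equation}
We take the constant in the step size so small that $\eta\|\nabla\cL\|\le1$ and
$\eta\|\nabla^2\cL\|_\op\le\frac12$ on $\cK_R$, and that
\begin{equation}\label{eq:etasmall}
 \eta\le\tfrac12,\qquad 2\eta E\le(4Nk_1\cdots k_N)^{-1}.
\end{equation}
If $w_j,w_{j+1}\in\cK_R$, Taylor's formula gives $r_j-r_{j+1}\ge\frac\eta2\|v_j\|^2$.
Hence, if $u\in\cK_3$ and $w_0,\dots,w_l\in\cK_R$, then by Lemma~\ref{lem:conserved}
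\begin{equation}\label{eq:drift}
 \sum_{j<l}\|w_{j+1}-w_j\|^2\le2\eta E,\qquad \|D_i(w_l)-D_i(u)\|_*\le2\eta E .
\end{equation}
If $w_j,w_{j+1}\in\cK_R$ and $s(w_j)\ge\kappa$, then $\|v_j\|\ge2\kappa\sqrt{r_j}$ by
Lemma~\ref{lem:basic}(b) and \eqref{eq:PL}. Together with
$r_j-r_{j+1}\le2\sqrt{r_j}\,(\sqrt{r_j}-\sqrt{r_{j+1}})$, this gives
\begin{equation}\label{eq:gdlength}
 r_{j+1}\le(1-2\kappa^2\eta)r_j,\qquad
 \|w_{j+1}-w_j\|\le\frac2\kappa\bigl(\sqrt{r_j}-\sqrt{r_{j+1}}\bigr).
\end{equation}
If $u\in\cK_3$ and $s(w_j)\ge\kappa$ for all $j<l$, then $w_0,\dots,w_l\in\cK_{R-1}$ by
induction. Indeed, a step from $\cK_{R-1}$ ends in $\cK_R$, and summing
\eqref{eq:gdlength} then shows that it ends in $\cK_{R-1}$. By \eqref{eq:gdlength}, the
theorem follows once we know that $s(w_l)\ge\kappa$ for all $l$.

\smallskip
\textbf{Increasing widths.} Let $u$ be as in Lemma~\ref{lem:zeta}, and suppose that
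$s(w_j)\ge\kappa$ for $j<l$. By \eqref{eq:drift} and Weyl's inequality,
$|\nu_i(w_l)-\nu_i(u)|\le2\eta E$. By \eqref{eq:zeta} and \eqref{eq:etasmall},
$\zeta_i(w_l)\ge\zeta_i(u)-\frac14\ge\frac12$. Proposition~\ref{prop:zeta} gives
$s(w_l)\ge\kappa$, which closes the induction.

\smallskip
\textbf{Comparable widths.} Let $\delta=\kappa/(C_0R^{N-2})$. Choose $T=C\log(2Q)$ such
that $Ee^{-2\kappa^2T}\le(\kappa\delta/2)^2$, and put $l_*=\lceil T/\eta\rceil$. The map
$\chi(w)=w-\eta\nabla\cL(w)$ is injective on the convex set $\cK_R$, since
$\eta\nabla\cL$ is $\frac12$-Lipschitz there. By Lemma~\ref{lem:basic}(c), the Hessian of
$\cL$ has rank at most $Ch$. The inequality $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$ and
\eqref{eq:gdbounds} therefore give
\[
 \log\det\chi'\ge-\eta\Delta\cL-\eta^2\|\nabla^2\cL\|^2
 \ge-C\eta Q^{2N}-C\eta^2hQ^{4N}\qquad\text{on }\cK_R .
\]
Let $\Omega_l$ be the compact set of all $u\in\cK_3$ with $w_0,\dots,w_l\in\cK_R$. For
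$l\le l_*$ we have $l\eta\le T+1\le CQ$. So the $l$th iterate of $\chi$ is injective on
$\Omega_l$, and the logarithm of its Jacobian determinant is at least
\[
 -CQ^{2N+1}-C\eta hQ^{4N+1}\ge-h
\]
by the assumptions on $h$ and $\eta$. In view of \eqref{eq:drift},
Proposition~\ref{prop:volume} applies to this map.

Let the grid consist of $l_*$ and the multiples of $\lceil\delta^2/(2\eta E)\rceil$ in
$[0,l_*]$. It has at most $2+2(T+1)E/\delta^2\le CQ^{2N}\le e^h$ points. Thus, with
probability at least $1-Ce^{-h/2}$, we have $u\in\cK_3$ and $s(w_{l'})>3\kappa$ for every
grid point $l'$ with $u\in\Omega_{l'}$.

On this event, suppose that $l$ is the first index with $s(w_l)<\kappa$, and let $l'$ be
the last grid point with $l'\le l$. Then $u\in\Omega_l\subset\Omega_{l'}$. If $l'<l_*$,
then \eqref{eq:drift} gives $\|w_l-w_{l'}\|^2\le2\eta E(l-l')\le\delta^2$. If $l'=l_*$,
then \eqref{eq:gdlength} gives $\|w_l-w_{l'}\|\le2\sqrt{r_{l_*}}/\kappa\le\delta$. By
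Lemma~\ref{lem:basic}(a), $s(w_l)>2\kappa$. This contradiction completes the proof.
\qed

\end{document}
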